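# Parallel BICM with Ordered Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel bit interleaved coded modulation (PBICM) sends $L$ codewords of one binary code over the same channel symbols and decodes them separately. We ask whether the $L$ decoders fail together, and what can be gained if they do not. The channel is memoryless, with positive transition densities and nonzero BICM capacity.

Under a moment condition, which holds for finite output alphabets and for the AWGN channel, simultaneous failures are rare for every code of every length. If one maximum-likelihood decoder fails with probability $p$, the scheme fails with probability $Lp-O(p^{1+\delta})$, where $\delta>0$ depends only on the channel and the mapping. We then propose an *ordered* receiver, in which the most confident decoder decides first and passes its decision to the others. Under the same condition, whenever BICM loses capacity, its error probability is $O(p^{1+\delta})$ for every linear code.

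The second-order coding rates of parallel and ordered decoding are found exactly. If two adjacent label bits are dependent given the output, the optimal error exponent of ordered decoding is also found at rates close to the BICM capacity. In this case ordered decoding attains the i.i.d. random coding dispersion of classical BICM and, at those rates, at least its mismatched-decoding exponent. It does so at equal latency, with a binary code that is $L$ times shorter.

## I. Introduction

Bit interleaved coded modulation (BICM) [1], [2] connects a binary code to a channel with $2^L$ inputs through a mapper and a bitwise demapper. Martinez et al. [3] treated its receiver as a mismatched decoder and derived its random coding exponent. The corresponding second-order rate is found in [4]. Over $n$ channel uses, this scheme needs a binary code of length $nL$.

Ingber and Feder [5] introduced parallel BICM (PBICM), which uses a code of length $n$. Here $L$ codewords are dithered, stacked, and shifted cyclically at random within each symbol. Each of the $L$ decoders then sees exactly the same binary memoryless channel $\overline W$. If the code has error probability $p$ over $\overline W$, the error probability of this *parallel receiver* satisfies

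$$p\le p_e^{\rm par}\le Lp. \tag{1}$$

The shorter code has a price. At equal latency, the PBICM exponents computed in [5] lie below the mismatched-decoding exponent, so the designer seems to face a choice between decoding complexity and reliability.

The gap in (1) is due to the dependence between the decoders, and it is remarked in [5] that strong noise will defeat all of them at once. In this paper we ask whether that is how PBICM typically fails. The question matters for more than a factor of $L$. If a decoder usually fails alone, the other decoders can rescue it, provided the receiver can tell which ones to trust. We show that this is possible with no change to the transmitter.

Several earlier lines of work are related:

- Multistage decoding [6], [7] passes decisions from level to level. It achieves the coded modulation capacity with a different code rate at each level. Decision feedback to a BICM demapper appears in [8].
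- Ordering the cancellation by reliability is familiar from multi-antenna detection [9]. However, the exponent and second-order analyses of successive decoding that we know, such as [10], [11], fix the order in advance. In PBICM a fixed order cannot beat $p$, which is the error probability of its first decision.
- Tillich and Zémor [12] bounded the decay of the error probability of any linear code along the binary symmetric and erasure channel families. Hassani et al. [13] recently compared every symmetric channel with an erasure channel. We need a strict gain from arbitrary, possibly very weak, side information (Lemma 4).

We assume throughout that the transition densities are positive and the BICM capacity is nonzero. Our results are the following:

- Under a moment condition, the *upper* bound in (1) is tight as $p\to0$ for maximum-likelihood (ML) decoding, uniformly over all codes and lengths (Theorem 1).
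- Under the same condition, if BICM loses capacity, deciding the most confident stream first gives error probability $O(p^{1+\delta})$ for every linear code. If BICM loses no capacity, no receiver improves on the parallel one (Theorem 2).
- For *coupled* mappings (Definition 3), we find the optimal exponent of ordered receivers near the BICM capacity. It is at least the mismatched-decoding exponent (Theorem 3).
- We find the exact second-order rates of both receivers (Theorem 4), which closes the gap between the two bounds of [5, Theorem 5]. For coupled mappings, ordered decoding has the random coding dispersion of classical BICM, and a strictly smaller second-order backoff at every fixed error probability (Corollary 2).

Section II sets up the model. Section III presents the receiver and the bounds for individual codes. Section IV treats the best codes. Examples and a discussion are given in Sections V and VI.

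## II. The PBICM Communication Model

Notation: bold letters are sequences of length $n$, and logarithms are natural. Indices in $[L]=\{1,\dots,L\}$ are added modulo $L$. We write $\|Z\|_\nu=(\mathbb E|Z|^\nu)^{1/\nu}$ and $\operatorname{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. The Gaussian tail function is $Q$. A *constant* depends only on the channel and the mapping.

### A. Channel model

Let $L\ge2$. A label $B=(B_1,\dots,B_L)$ of independent fair bits is sent as $\mu(B)$ over a memoryless channel $W$, whose output is $Y$. Put $\imath_j=\log 2P(B_j|Y)$ and

$$C=I(B;Y),\qquad C^{\rm BICM}=\mathbb E\sum_j\imath_j,\qquad V^{\rm BICM}=\operatorname{Var}\sum_j\imath_j .$$

The variance is finite, because $\imath_j\le\log2$ and $\Pr\{\imath_j\le-t\}\le e^{-t}$. The difference $C-C^{\rm BICM}$ equals $\sum_jH(B_j|Y)-H(B|Y)$. It vanishes exactly when the label bits are independent given $Y$.

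**Standing assumptions.** The density $W(y|x)$ is positive for all $x,y$, and $C^{\rm BICM}>0$.

Every label then has positive probability given $Y$. Hence $\sum_j\imath_j$ could be constant only if all bit posteriors were $1/2$, and so $V^{\rm BICM}>0$.

In Section III we also use the *moment condition*

$$\kappa\triangleq\mathbb E\,\Omega^4<\infty,\qquad \Omega\triangleq\max_{x,x'}\frac{W(Y|x)}{W(Y|x')}. \tag{M}$$

It holds when the output alphabet is finite. It also holds for any finite constellation over the additive white Gaussian noise (AWGN) channel, where $\log\Omega$ grows at most linearly in $|Y|$.

### B. PBICM encoding and parallel decoding

A code is a list $\mathbf c_1,\dots,\mathbf c_M$ of binary words of length $n$, with $M\ge2$. It is *linear* if the encoder is a linear map over $\mathbb F_2$. The $L$ streams carry independent equiprobable messages $m_1,\dots,m_L$, so the rate is $R=\frac Ln\log M$. An error occurs if any message is decoded incorrectly.

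Stream $l$ forms $\mathbf X_l=\mathbf c_{m_l}\oplus\mathbf d_l$, where the dithers $\mathbf d_l$ consist of independent fair bits. At time $k$ the bit $X_{lk}$ is placed in label position $l+S_k$. The shifts $S_k$ are independent and uniform on $[L]$. The receiver knows the dithers and the shifts.

We call $(X_{1k},\dots,X_{Lk},Y_k,S_k)$ the $k$th *symbol*. Because of the dither, the symbols are i.i.d. and independent of the messages. They are also independent of the code when it is drawn at random. We omit $k$ for a generic symbol.

The parallel receiver decodes stream $l$ from $(\mathbf Y,\mathbf S,\mathbf d_l)$. By [5], it sees a memoryless channel $\overline W$ with capacity $\bar C=C^{\rm BICM}/L$ and dispersion $V(\overline W)=\operatorname{Var}(\imath_S)$. The exponent of the scheme is that of $\overline W$ at rate $R/L$, and its dispersion is $L^2V(\overline W)$. From now on $p$ is the ML error probability of the code over $\overline W$.

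### C. Binary channels with side information

Let $l\in A\subseteq[L]$, and think of $A$ as the set of streams still pending. Put

$$O_A=\big(Y,S,(X_j)_{j\notin A}\big),\qquad O=O_{[L]}=(Y,S),\qquad \pi_{l,A}(x)=\Pr\{X_l=x\mid O_A\}.$$

A decoder that observes $(\mathbf O_A,\mathbf d_l)$ sees a binary memoryless channel with information density $i_{l,A}=\log2\pi_{l,A}(X_l)$ and capacity

$$C_{l,A}=\mathbb E\,i_{l,A}=\bar C+I\big(X_l;(X_j)_{j\notin A}\mid O\big). \tag{2}$$

Its posterior probability for message $m$ is

$$P_m\propto\prod_k\Pr\{X_{lk}=x\mid O_{A,k}\}\Big|_{x=c_{mk}\oplus d_{lk}}. \tag{3}$$

Side information can be ignored, so its ML error probability $p_{l,A}$ is at most $p$.

## III. The Ordered Receiver

### A. Receiver design

**Definition 1.** An *ordered receiver* consists of a scheduler and of decoders $DEC_{l,A}$, each an arbitrary function of $(\mathbf O_A,\mathbf d_l)$. It starts with $A=[L]$. In each round the scheduler picks $l\in A$, using anything known at the receiver. The output $\hat m_l$ of $DEC_{l,A}$ becomes final, $l$ is removed from $A$, and $\mathbf c_{\hat m_l}\oplus\mathbf d_l$ stands in for $\mathbf X_l$ in later rounds.

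A parallel receiver is the special case in which the decoders ignore earlier decisions.

**Definition 2.** The *most confident first* (MCF) receiver uses ML decoders. In each round it picks the $l\in A$ with the largest *confidence*

$$\Gamma_{l,A}=\log\frac{P_{\max}}{1-P_{\max}},\qquad P_{\max}=\max_mP_m .$$

The MCF receiver makes $L(L+1)/2$ passes over a codebook of size $e^{nR/L}$. Classical BICM with the same latency has a codebook of size $e^{nR}$.

Up to the first wrong decision, the side information is correct. We may therefore let $\Gamma_{l,A}$ and the error event $\mathcal E_{l,A}$ refer to a decoder that is given the true $\mathbf O_A$. In the rest of this section all decoders are ML and (M) is assumed.

### B. The soft error

Fix $l\in A$, and let $\Lambda=\pi_{l,A}(X_l\oplus1)/\pi_{l,A}(X_l)$. This is a ratio of two sums of equally many values $W(Y|x)$, so $1/\Omega\le\Lambda\le\Omega$. Define

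$$F_m(\boldsymbol\lambda)=\sum_{m'}\ \prod_{k:\,c_{m'k}\ne c_{mk}}\lambda_k,\qquad g_m=1-\frac1{F_m},\qquad g=\frac1M\sum_mg_m .$$

By (3), the *soft error* $g_{m_l}(\boldsymbol\Lambda)$ equals $1-P_{m_l}$. It is at least $1/2$ on $\mathcal E_{l,A}$. Moreover,

$$p_{l,A}\le\mathbb E\,g(\boldsymbol\Lambda)\le2p_{l,A},\qquad \mathbb E\,g_{m_l}(\boldsymbol\Lambda)^2\ge\tfrac12\mathbb E\,g(\boldsymbol\Lambda). \tag{4}$$

The first claim follows from $\mathbb Eg=\mathbb E[1-\sum_mP_m^2]$ and $P_{\max}^2\le\sum_mP_m^2\le P_{\max}$. The second follows by taking expectations in

$$\sum_mP_m(1-P_m)^2=\sum_{m\ne m'}P_mP_{m'}\Big(1-\frac{P_m+P_{m'}}2\Big)\ge\frac12\sum_mP_m(1-P_m).$$

Call $f:(0,\infty)\to[0,1]$ *regular with slope* $\theta\ge0$ if

$$\theta(1-1/\lambda)\le f(\lambda)-f(1)\le\theta(\lambda-1)\quad\text{for all }\lambda>0. \tag{5}$$

An average of regular functions is regular. As a function of any one coordinate, $g_m$ has the form

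$$f(\lambda)=1-\frac1{\alpha+\beta\lambda},\qquad\alpha\ge1,\ \beta\ge0. \tag{6}$$

This is regular with slope $\theta=\beta/(\alpha+\beta)^2$. Indeed, $f(\lambda)-f(1)=\theta(\lambda-1)\frac{\alpha+\beta}{\alpha+\beta\lambda}$, and the last ratio lies between $1$ and $1/\lambda$. Thus $g$ is regular in each coordinate, whatever the code.

We use two elementary inequalities, proved in Appendix A.

**Lemma 1.** (a) If $f$ is regular with slope $\theta$, and $\Lambda$ is any random variable with $1/\Omega\le\Lambda\le\Omega$, then $\operatorname{Ent}(f(\Lambda)^2)\le4\kappa\theta^2$.

(b) If $Z\ge0$ is bounded and not almost surely zero, and $1\le\nu<2$, then

$$\frac{2-\nu}{\nu}\operatorname{Ent}(Z^2)\ \ge\ \|Z\|_2^2\log\frac{\|Z\|_2^2}{\|Z\|_\nu^2}\ \ge\ \|Z\|_2^2-\|Z\|_\nu^2 .$$

### C. Simultaneous failures

The next lemma says that the channel output and the other streams do not predict the failure of a given stream well. Its proof follows the hypercontractivity method of Ahlswede and Gács [14], restricted to regular functions. Some restriction is needed, because the output determines $|\log\Lambda|$.

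**Lemma 2.** There is a constant $\delta_1>0$ with the following property. For every code, every $l\in A$, and every event $\mathcal F$ determined by $\mathbf Y$, $\mathbf S$ and $(\mathbf X_j,m_j)_{j\ne l}$,

$$\Pr(\mathcal E_{l,A}\cap\mathcal F)\le4\,p^{1/2+\delta_1}\Pr(\mathcal F)^{1/2}.$$

*Proof.* Write $O^+=O_{\{l\}}$, $\pi^+=\pi_{l,\{l\}}$ and $\zeta=\max(\Lambda,1/\Lambda)$. The variable $\zeta$ is a function of $O^+$. Given $O^+$, the variable $\Lambda$ equals $\zeta$ or $1/\zeta$, with probabilities $\pi^+(0)$ and $\pi^+(1)$ in some order.

Let $f$ be regular with slope $\theta$. By (5), $f(\zeta)-f(1/\zeta)\ge2\theta(1-1/\zeta)$. Hence

$$\mathbb E\operatorname{Var}(f(\Lambda)\mid O^+)\ge a_{l,A}\,\theta^2,\qquad a_{l,A}=4\,\mathbb E\big[\pi^+(0)\pi^+(1)(1-1/\zeta)^2\big].$$

We have $0<a_{l,A}\le1$, since $\pi^+>0$ and $C_{l,A}>0$. Put $\delta_1=\min_{l,A}a_{l,A}/(8\kappa)$ and $1/\nu=1/2+\delta_1$. By Lemma 1,

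$$\|f(\Lambda)\|_2^2-\|f(\Lambda)\|_\nu^2\le8\kappa\delta_1\theta^2\le\mathbb E\operatorname{Var}(f(\Lambda)\mid O^+).$$

Rearranging gives the case $n=1$ of

$$\big\|\mathbb E[u(\boldsymbol\Lambda)\mid\mathbf O^+]\big\|_2\le\|u(\boldsymbol\Lambda)\|_\nu, \tag{7}$$

where $u$ is any function that is regular in each coordinate.

We prove (7) for all $n$ by induction. Let $O'=(O_2^+,\dots,O_n^+)$ and $\bar u(\lambda)=\mathbb E[u(\lambda,\Lambda_2,\dots,\Lambda_n)\mid O']$. This function of $\lambda$ is regular for each value of $O'$. The case $n=1$, Minkowski's integral inequality and the induction hypothesis give, in turn,

$$\big\|\mathbb E[u\mid\mathbf O^+]\big\|_2^2\le\mathbb E_{O'}\big(\mathbb E_{\Lambda_1}\bar u(\Lambda_1)^\nu\big)^{2/\nu}\le\Big(\mathbb E_{\Lambda_1}\big(\mathbb E_{O'}\bar u(\Lambda_1)^2\big)^{\nu/2}\Big)^{2/\nu}\le\|u\|_\nu^2 .$$

Finally, the messages are independent of each other and of the symbols. By the Cauchy–Schwarz inequality and (7),

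$$\Pr(\mathcal E_{l,A}\cap\mathcal F)\le2\,\mathbb E\big[\mathbb E[g\mid\mathbf O^+]\,1_{\mathcal F}\big]\le2\|g\|_\nu\Pr(\mathcal F)^{1/2}.$$

Since $0\le g\le1$, (4) gives $\|g\|_\nu\le(2p)^{1/\nu}\le2p^{1/2+\delta_1}$. ∎

**Theorem 1.** Assume (M). For every code of every length, any two ML decoders of the parallel receiver fail together with probability at most $4p^{1+\delta_1}$. Consequently,

$$Lp-2L(L-1)\,p^{1+\delta_1}\le p_e^{\rm par}\le Lp .$$

*Proof.* Apply Lemma 2 with $A=[L]$ and $\mathcal F=\mathcal E_{j,[L]}$, $j\ne l$. This is allowed because $\mathbf d_j=\mathbf c_{m_j}\oplus\mathbf X_j$. The two bounds are then Bonferroni's inequalities. ∎

### D. Confident errors and the last round

To exploit Theorem 1, the receiver must recognize the decoder that has failed. For random codes, Forney [15] showed that confident errors are much rarer than errors. The following is a version for every code.

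**Lemma 3.** There is a constant $0<\eta\le1/2$ such that, for every code, every $l\in A$ and every $T\ge0$,

$$\Pr\big(\mathcal E_{l,A}\cap\{\Gamma_{l,A}>T\}\big)\le8\kappa\,e^{-\eta T}p .$$

*Proof.* Let $U=-\log\Lambda$ and $\pi=\pi_{l,A}$. Then

$$\mathbb EU=\mathbb E\Big[(\pi(0)-\pi(1))\log\frac{\pi(0)}{\pi(1)}\Big]\in(0,\kappa].$$

Put $\eta=\min_{l,A}\mathbb EU/(2\kappa)$, and define

$$\psi(x)=\max(e^{\eta x}-1,0),\qquad\phi(x)=\min(e^{\eta x},e^x)=\psi(x)+\min(1,e^x).$$

The function $\log\phi$ is 1-Lipschitz, and $0\le\psi'\le\eta\phi$ almost everywhere.

Condition on $m_l=m$. Fix $m'\ne m$, and let $\gamma=\log\frac{P_{m'}}{1-P_{m'}}$. We claim that

$$\mathbb E\,\phi(\gamma)\le4\kappa\,\mathbb EP_{m'}. \tag{8}$$

Let $\mathcal D$ be the set of positions where $\mathbf c_m$ and $\mathbf c_{m'}$ differ. Then

$$\gamma\le\log(P_{m'}/P_m)=-\sum_{k\in\mathcal D}U_k,\qquad\min(1,e^\gamma)\le2P_{m'} .$$

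If $\mathcal D$ is empty, (8) follows at once. Otherwise, $\psi(\gamma)\sum_{k\in\mathcal D}U_k\le0$ pointwise, so $\mathbb E[\psi(\gamma)U_k]\le0$ for some $k\in\mathcal D$.

For this $k$, let $\gamma_0$ be the value of $\gamma$ with $\Lambda_k$ replaced by $1$. It is independent of the $k$th symbol. The replacement multiplies each ratio $P_{m''}/P_{m'}$ by $1$ or by $\Lambda_k$, so $|\gamma-\gamma_0|\le|U_k|\le\log\Omega_k$. It follows that $|\psi(\gamma)-\psi(\gamma_0)|\le\eta|U_k|\,\Omega_k\,\phi(\gamma_0)$. Since $\mathbb E[U^2\Omega]\le\kappa$,

$$0\ge\mathbb E[\psi(\gamma)U_k]\ge\mathbb EU\cdot\mathbb E\psi(\gamma_0)-\eta\kappa\,\mathbb E\phi(\gamma_0).$$

Thus $\mathbb E\psi(\gamma_0)\le\frac12\mathbb E\phi(\gamma_0)$, which means $\mathbb E\phi(\gamma_0)\le2\,\mathbb E\min(1,e^{\gamma_0})$.

To return to $\gamma$, use independence and $\mathbb E[1/\Omega]\ge1/\mathbb E\Omega$:

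$$\mathbb E\phi(\gamma)\le\mathbb E\Omega\cdot\mathbb E\phi(\gamma_0),\qquad\mathbb E\min(1,e^{\gamma_0})\le\mathbb E\Omega\cdot\mathbb E\min(1,e^\gamma).$$

Together with $(\mathbb E\Omega)^2\le\kappa$, these give (8).

Now sum (8) over $m'\ne m$ and average over $m$. By (4) the result is at most $8\kappa p$. On the event in the lemma, some wrong message has $\phi(\gamma)>e^{\eta T}$. Markov's inequality completes the proof. ∎

In the last round no choice is left, and the gain must come from the side information itself. We reveal it gradually and differentiate, as is done for the conditional entropy in [16]. The derivative is bounded through an entropy inequality, an idea from the study of sharp thresholds [17], [18].

**Lemma 4.** If $C^{\rm BICM}<C$, there is a constant $0<\delta_2\le1/8$ such that every linear code satisfies

$$p_{l,\{l\}}\le(4p)^{1+\delta_2}.$$

*Proof.* We may assume $p\le1/4$. Let $\Lambda^0$ and $\Lambda^+$ be the ratios $\Lambda$ for $A=[L]$ and $A=\{l\}$. Summing over the values $z$ of the other $L-1$ bits gives

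$$\mathbb E[\Lambda^+\mid X_l=x,O]=\sum_z\frac{P(x,z|O)}{P(x|O)}\cdot\frac{P(x\oplus1,z|O)}{P(x,z|O)}=\Lambda^0. \tag{9}$$

Put $v=\mathbb E[(\Lambda^+-\Lambda^0)^2/\Omega^3]\le1$, which does not depend on $l$. If $v=0$, then $X_l$ is independent of the other bits given $O$. Since $S$ is uniform, each $B_j$ would then be independent of the other label bits given $Y$, and $C^{\rm BICM}=C$. Hence $v>0$.

For $t\in[0,1]$, reveal the other streams' bits at each time independently with probability $t$. The resulting ratio $\Lambda_k^t$ is $\Lambda_k^+$ at the revealed times and $\Lambda_k^0$ at the others. Let $h(t)=\mathbb E\,g(\boldsymbol\Lambda^t)$, which is a positive polynomial in $t$.

For a linear code, $g_m=g$ for all $m$. The derivation of (4) applies to the decoder with this partial side information, so

$$h(0)\le2p,\qquad p_{l,\{l\}}\le h(1),\qquad\mathbb E\,g(\boldsymbol\Lambda^t)^2\ge h(t)/2. \tag{10}$$

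Let $f_k$ be $g$ as a function of coordinate $k$, with the other coordinates fixed at their values in $\boldsymbol\Lambda^t$. Let $\theta_k$ be its slope. Differentiating the product measure gives

$$-h'(t)=\sum_k\mathbb E\big[f_k(\Lambda_k^0)-f_k(\Lambda_k^+)\big].$$

A function of the form (6) satisfies the identity

$$f(\Lambda^0)-f(\Lambda^+)=f'(\Lambda^0)(\Lambda^0-\Lambda^+)+\frac{\beta^2(\Lambda^+-\Lambda^0)^2}{(\alpha+\beta\Lambda^0)^2(\alpha+\beta\Lambda^+)} .$$

The first term has mean zero by (9). The denominator of the second is at most $(\alpha+\beta)^4\Omega^3$. Since $f_k$ is independent of the $k$th symbol,

$$-h'(t)\ge v\sum_k\mathbb E\theta_k^2. \tag{11}$$

In particular, $h(t)\le h(0)\le1/2$.

For a nonnegative function $Z$ of independent variables, $\operatorname{Ent}(Z)\le\sum_k\mathbb E\operatorname{Ent}_k(Z)$, where $\operatorname{Ent}_k$ is taken over the $k$th variable alone [19, Theorem 4.10]. Combining this with Lemma 1(a), Lemma 1(b) for $\nu=1$, and (10),

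$$4\kappa\sum_k\mathbb E\theta_k^2\ \ge\ \operatorname{Ent}(g^2)\ \ge\ \mathbb Eg^2\,\log\frac{\mathbb Eg^2}{h^2}\ \ge\ \frac h2\log\frac1{2h}. \tag{12}$$

Put $\delta_2=v/(8\kappa)$ and $\ell(t)=\log\frac1{2h(t)}\ge0$. By (11) and (12), $\ell'\ge\delta_2\ell$. Hence $\ell(1)\ge(1+\delta_2)\ell(0)$, that is, $2h(1)\le(2h(0))^{1+\delta_2}$. The lemma follows from (10). ∎

### E. Error probability analysis

**Theorem 2.** Assume (M). If $C^{\rm BICM}<C$, there is a constant $\delta>0$ such that, for every linear code of every length,

$$p_e^{\rm MCF}\le7\kappa L2^L\,p^{1+\delta}.$$

If $C^{\rm BICM}=C$, the parallel ML receiver is optimal among all receivers, for every code.

*Proof.* Let $C^{\rm BICM}<C$, and put $\delta=\min(\eta\delta_1,\delta_2)$. The first wrong decision is made at one of the $L2^{L-1}$ pairs $(l,A)$. It suffices to bound the probability for each pair by $14\kappa p^{1+\delta}$.

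For $A=\{l\}$ this follows from Lemma 4. Otherwise fix $j\in A\setminus\{l\}$, and let $T=\delta_1\log(1/p)$. If stream $l$ is chosen, then $\Gamma_{j,A}\le\Gamma_{l,A}$. So either $\Gamma_{l,A}>T$ or $\Gamma_{j,A}\le T$.

On the event $\{\Gamma_{j,A}\le T\}$, decoder $j$ has conditional error probability at least $1/(1+e^T)$. This event therefore has probability at most $(1+e^T)p\le2p^{1-\delta_1}$. It is determined by $(\mathbf O_A,\mathbf d_j)$, so Lemma 2 applies to it.

By Lemmas 3 and 2, the probability for the pair $(l,A)$ is at most

$$8\kappa p^{1+\eta\delta_1}+4p^{1/2+\delta_1}\big(2p^{1-\delta_1}\big)^{1/2}\le14\kappa p^{1+\eta\delta_1}.$$

Now let $C^{\rm BICM}=C$. Then $X_1,\dots,X_L$ are independent given $O$. The joint posterior of the $L$ messages is thus the product of the posteriors (3) with $A=[L]$, and the parallel receiver maximizes it. ∎

Two remarks on the assumptions:

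- Positivity cannot simply be dropped from Theorem 1. On a channel that erases whole symbols, all decoders see the same erasures. With a linear code, two of them then fail together with probability at least $p/2$.
- Linearity is used only in the last round, and it cannot simply be dropped either. Fix $M$, give two messages the same codeword, and let all other distances grow. Then $p\to1/M$, and every receiver errs with probability at least $1/M$.

## IV. Ordered Decoding: Information Theoretical Analysis

Theorem 2 covers every linear code, but its $\delta$ is not sharp. We now find the exact gain for the best codes. Condition (M) is needed only in Corollary 1. The other results of this section thus also cover Rayleigh fading known at the receiver.

**Definition 3.** A nonempty set $A\subseteq[L]$ is *closed* if $C_{l,A}=\bar C$ for all $l\in A$. The set $[L]$ is always closed. The mapping is *coupled* over $W$ if no other set is closed.

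For coupling it suffices that $I(B_j;B_{j+1}|Y)>0$ for a single $j$. Indeed, every nonempty proper subset $A$ contains some $l$ with $l+1\notin A$. By (2),

$$C_{l,A}-\bar C\ge I(X_l;X_{l+1}|O)=\frac1L\sum_jI(B_j;B_{j+1}|Y).$$

### A. Scores

Given a conditional distribution $q(x|O_A)$ on $\{0,1\}$, define the *score* of message $m$ in stream $l$ by

$$\sigma(m)=\sum_k\log2q(c_{mk}\oplus d_{lk}\mid O_{A,k}).$$

The score of the transmitted message depends only on the symbols. For $q=\pi_{l,A}$ we denote it by $\sigma_{l,A}$. It is a sum of $n$ independent copies of $i_{l,A}$. The next lemma puts the usual random coding step and the Verdú–Han converse [20] in this form.

**Lemma 5.** (a) Draw a linear code whose generator matrix consists of independent fair bits. Given the symbols and the messages, $\mathbb E\,e^{\sigma(m)}=1$ for every $m\ne m_l$.

(b) For every code, every decoder $DEC_{l,A}$ and every $T$,

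$$\Pr\{DEC_{l,A}\text{ is correct},\ \sigma_{l,A}\le\log M-T\}\le e^{-T}.$$

This remains true under any other i.i.d. law of the symbols, independent of the messages, if $\pi_{l,A}$ is computed under that law and $\mathbf d_l=\mathbf c_{m_l}\oplus\mathbf X_l$.

*Proof.* (a) The word $\mathbf c_m\oplus\mathbf d_l=\mathbf X_l\oplus\mathbf c_m\oplus\mathbf c_{m_l}$ is conditionally uniform.

(b) Condition on $\mathbf O_A$. Each of the $2^n$ values $\mathbf d$ of the dither is decoded to one message $m$. The pair $(m,\mathbf d)$ has probability $\frac1M\Pr\{\mathbf X_l=\mathbf c_m\oplus\mathbf d\mid\mathbf O_A\}$. When the score is at most $\log M-T$, this is at most $2^{-n}e^{-T}$. Sum over $\mathbf d$. ∎

### B. Error exponent

Let $p_e(n)$ be the infimum of the error probability over all codes of length $n$ with $M\ge e^{nR/L}$ and all ordered receivers. Write $E^{\rm ord}(R)=\lim_n-\frac1n\log p_e(n)$ when the limit exists.

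Let $E_r$ be the random coding exponent of $\overline W$. Above the critical rate, $E_r(R/L)$ is the best exponent of the parallel receiver [5]. Ordered decoding exceeds it.

**Corollary 1.** Assume (M) and $C^{\rm BICM}<C$. At every rate $0<R<C^{\rm BICM}$, the MCF receiver achieves the exponent $(1+\delta)E_r(R/L)$.

*Proof.* Cosets of linear codes achieve $E_r$ [21, Section 6.2], and the dither makes the choice of coset immaterial. Apply Theorem 2. ∎

A *bit metric* $q=(q_1,\dots,q_L)$ is a list of positive conditional distributions $q_j(b|y)$ on $\{0,1\}$. Define

$$J_q=\sum_j\log2q_j(B_j|Y),\qquad E_0(\rho,q)=-\log\mathbb E\,e^{-\rho J_q},$$

$$E^*(R)=\sup_{0\le\rho\le1}\ \sup_q\ \{E_0(\rho,q)-\rho R\}.$$

Restricting $q$ to the metrics $q_j^{(s)}(b|y)\propto\Pr\{B_j=b\mid Y=y\}^s$, $s>0$, gives the mismatched-decoding exponent $E^{\rm mm}(R)$ of [3]. Thus $E^*\ge E^{\rm mm}$. The following facts are proved in Appendix B.

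**Lemma 6.** Let $R_1=L\sup_qE_0(1/L,q)$.

(a) We have $E_0(\rho,q)\le\rho C^{\rm BICM}$ and $R_1<C^{\rm BICM}$. If $R>R_1$ and $\rho\ge1/L$, then $E_0(\rho,q)<\rho R$.

(b) If $R_1<R<C^{\rm BICM}$, there is a law $\tilde P$ of $(B,Y)$ such that

$$D(\tilde P\|P)=E^*(R),\qquad\tilde{\mathbb E}\sum_j\log2\tilde P(B_j|Y)=R.$$

**Theorem 3.** If the mapping is coupled, there is an $R_0<C^{\rm BICM}$ such that

$$E^{\rm ord}(R)=E^*(R)\ge E^{\rm mm}(R),\qquad R_0<R<C^{\rm BICM}.$$

At these rates, $E^{\rm mm}(R)$ is achieved by an ordered receiver whose decoders are all ML.

*Proof. Direct:* Let $R_1<R<C^{\rm BICM}$. By Lemma 6(a), it suffices to achieve $E_0(\rho,q)-\rho R$ for fixed $q$ and $0<\rho\le1/L$. Draw a random linear code with $e^{nR/L}\le M\le2e^{nR/L}$.

In the first round, score the messages of stream $l$ with $q_{l+S}(\cdot|Y)$. Decide on the stream and the message with the highest score.

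The shift only permutes the label positions, so the scores of the $L$ transmitted messages add up to $\sum_kJ_{q,k}$. A wrong message can win only if it scores at least as much as each of them, and hence at least their average. By Lemma 5(a) and Markov's inequality, the first decision is wrong with probability at most

$$\mathbb E\min\Big\{1,\ LM\,e^{-\frac1L\sum_kJ_{q,k}}\Big\}\le(LM)^{L\rho}e^{-nE_0(\rho,q)}\le2L\,e^{-n(E_0(\rho,q)-\rho R)}. \tag{13}$$

In a later round the pending set $A$ is not closed. Choose a fixed $l\in A$ with $C_{l,A}>\bar C$, and decode it by ML. For $0<\tau\le1$, Lemma 5(a) bounds its error probability by

$$\mathbb E\min\{1,Me^{-\sigma_{l,A}}\}\le2\big(e^{\tau\bar C}\,\mathbb E\,e^{-\tau i_{l,A}}\big)^n .$$

The expression in parentheses is finite, equals $1$ at $\tau=0$, and has a negative derivative there. So all later rounds have an exponent of at least some $e_1>0$, which does not depend on $R$.

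By Lemma 6(a), $E^*(R)\le C^{\rm BICM}-R$. With $R_0=\max(R_1,C^{\rm BICM}-e_1)$, the later rounds therefore do not reduce the exponent in (13). For $q=q^{(s)}$, the first-round decoders are also ML, which proves the last claim.

*Converse:* If all $L$ decoders $DEC_{l,[L]}$ are wrong, the first decision is wrong under any schedule. Call this event $\mathcal G$.

Fix $R'\in(R_1,R)$, and take $\tilde P$ from Lemma 6(b) at rate $R'$. Let the pairs $(B,Y)$ be i.i.d. with law $\tilde P$. Keep the shifts and the messages uniform and independent of them, and set $X_l=B_{l+S}$ and $\mathbf d_l=\mathbf c_{m_l}\oplus\mathbf X_l$.

Under this law, the information density of each stream has mean $R'/L<R/L$. Lemma 5(b) with $T=\sqrt n$ and the law of large numbers give $\widetilde{\Pr}(\mathcal G)\to1$, uniformly over codes and decoders. By data processing,

$$nD(\tilde P\|P)\ge\widetilde{\Pr}(\mathcal G)\log\frac1{\Pr(\mathcal G)}-\log2 .$$

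Hence $\limsup_n-\frac1n\log p_e(n)\le E^*(R')\le E^*(R)+R-R'$. Let $R'\uparrow R$. ∎

The proof relates the two exponents that were compared numerically in [5]. The PBICM exponent governs the event that *some* decoder fails. Above $R_1$, the mismatched-decoding exponent is achieved for the event that *all* of them fail.

### C. Channel dispersion

Let $R^{\rm ord}(n,\varepsilon)$ and $R^{\rm par}(n,\varepsilon)$ be the highest rates at length $n$ and error probability at most $\varepsilon$, over all codes and all receivers of the given kind.

Write $i_l=i_{l,[L]}=\imath_{l+S}$. Let $G=(G_1,\dots,G_L)$ be a centered Gaussian vector with the covariance matrix of $(i_1,\dots,i_L)$. This matrix is circulant, and its diagonal entries equal $V(\overline W)\ge V^{\rm BICM}/L^2>0$. Define $t^{\rm ord}(\varepsilon)$ and $t^{\rm par}(\varepsilon)$ by

$$\Pr\Big\{\max_{A\text{ closed}}\ \min_{l\in A}G_l>t^{\rm ord}\Big\}=\varepsilon,\qquad\Pr\Big\{\max_lG_l>t^{\rm par}\Big\}=\varepsilon .$$

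Each of these two random variables always equals some $G_l$, so it has no atoms. Each is a continuous function of $G$, so its support is an interval. The two thresholds thus exist and are unique.

**Theorem 4.** For every $0<\varepsilon<1$,

$$R^{\rm ord}(n,\varepsilon)=C^{\rm BICM}-\frac{L\,t^{\rm ord}(\varepsilon)+o(1)}{\sqrt n},\qquad R^{\rm par}(n,\varepsilon)=C^{\rm BICM}-\frac{L\,t^{\rm par}(\varepsilon)+o(1)}{\sqrt n}.$$

The first rate is achieved by linear codes with the MCF receiver.

*Proof.* Fix $t$, and let $\log M=n\bar C-t\sqrt n+O(1)$ and $T=\log n$. Write $\sigma_l=\sigma_{l,[L]}$. By the central limit theorem, the vector $\big((n\bar C-\sigma_l)/\sqrt n\big)_l$ converges in law to $G$. By (2), $\sigma_{l,A}=\sigma_l$ almost surely whenever $C_{l,A}=\bar C$.

*Direct:* Draw a random linear code. At decoder $(l,A)$, the posterior odds against the transmitted message are

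$$Z=\sum_{m\ne m_l}e^{\sigma(m)-\sigma_{l,A}}.$$

By Lemma 5(a), the event $\{\sigma_{l,A}\ge\log M+2T,\ Z\ge e^{-T}\}$ has probability at most $e^{-T}$. By the definition of the posterior, so does the event $\mathcal E_{l,A}\cap\{\Gamma_{l,A}>T\}$.

Exclude these events for all pairs $(l,A)$. Consider a round in which $\sigma_{l,A}\ge\log M+2T$ for some $l\in A$. That decoder has confidence above $T$. Then so does the chosen decoder, which is therefore correct. Thus

$$\mathbb E\,p_e^{\rm MCF}\le\Pr\Big\{\exists A\ne\emptyset:\ \max_{l\in A}\sigma_{l,A}<\log M+2T\Big\}+O(1/n).$$

Sets that are not closed contribute $o(1)$, by the law of large numbers. The right side therefore tends to

$$\Pr\Big\{\max_{A\text{ closed}}\ \min_{l\in A}G_l>t\Big\}, \tag{14}$$

which is below $\varepsilon$ for $t>t^{\rm ord}(\varepsilon)$.

*Converse:* Take any code and any ordered receiver. Suppose that all decisions are correct, although $\sigma_l\le\log M-T$ for all $l$ in some closed set $A$.

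Let $l$ be the first member of $A$ to be decided, and let $A'\supseteq A$ be the pending set at that time. Then $\bar C\le C_{l,A'}\le C_{l,A}=\bar C$, so $\sigma_{l,A'}=\sigma_l$. Thus $DEC_{l,A'}$ is correct while $\sigma_{l,A'}\le\log M-T$. By Lemma 5(b), summed over all pairs $(l,A')$, this has probability $O(1/n)$. Hence

$$p_e\ge\Pr\Big\{\exists A\text{ closed}:\ \max_{l\in A}\sigma_l\le\log M-T\Big\}-O(1/n).$$

This bound is nondecreasing in $M$ and tends to (14), which exceeds $\varepsilon$ for $t<t^{\rm ord}(\varepsilon)$.

*Parallel receiver:* The same estimates apply up to events of probability $O(1/n)$. With a random linear code, decoder $l$ is correct when $\sigma_l\ge\log M+2T$. With any code, it is wrong when $\sigma_l\le\log M-T$. Both resulting bounds tend to $\Pr\{\max_lG_l>t\}$. ∎

In particular, the capacity of ordered decoding is still $C^{\rm BICM}$. As in [5], [22], its dispersion is defined by

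$$V^{\rm ord}=\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ n\Big(\frac{C^{\rm BICM}-R^{\rm ord}(n,\varepsilon)}{Q^{-1}(\varepsilon)}\Big)^2 .$$

For comparison, classical BICM with i.i.d. random codes of length $nL$ achieves the rate $C^{\rm BICM}-\sqrt{V^{\rm BICM}/n}\,Q^{-1}(\varepsilon)+o(1/\sqrt n)$ [4].

**Corollary 2.** If the mapping is coupled, then

$$V^{\rm ord}=V^{\rm BICM}<L^2V(\overline W),$$

and $L\,t^{\rm ord}(\varepsilon)<\sqrt{V^{\rm BICM}}\,Q^{-1}(\varepsilon)$ for every $0<\varepsilon<1$.

*Proof.* Let $\bar G$ be the average of the $G_l$. Since $\sum_li_l=\sum_j\imath_j$, its standard deviation is $\omega=\sqrt{V^{\rm BICM}}/L$. The covariance matrix is circulant, so $\bar G$ is independent of the vector $(G_l-\bar G)_l$. Therefore $\min_lG_l=\bar G-\Delta$, where $\Delta\ge0$ is independent of $\bar G$.

All four values of $(X_1,X_2)$ are possible given $O$. So $i_1=i_2$ almost surely would force the posteriors to equal $1/2$, contradicting $\bar C>0$. As $i_1$ and $i_2$ have the same mean, $G_1-G_2$ has positive variance. Hence $\Delta>0$ almost surely, which gives $t^{\rm ord}<\omega Q^{-1}(\varepsilon)$. By cyclic symmetry we also get $V(\overline W)=\omega^2+\operatorname{Var}(G_1-\bar G)>\omega^2$.

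Let $\Delta_0$ be a median of $\Delta$. Then $\varepsilon\ge\frac12\Pr\{\bar G>t^{\rm ord}+\Delta_0\}$. For $\varepsilon<1/2$ it follows that

$$\omega Q^{-1}(2\varepsilon)-\Delta_0\le t^{\rm ord}(\varepsilon)<\omega Q^{-1}(\varepsilon).$$

Divide by $Q^{-1}(\varepsilon)\sim\sqrt{2\log(1/\varepsilon)}$ and let $\varepsilon\to0$. ∎

## V. Examples

### A. Gray-mapped 16-QAM over the AWGN channel

Order the label as the sign and magnitude of the in-phase component, followed by the sign and magnitude of the quadrature component. For one component, with points $\pm1,\pm3$ and noise variance $N$,

$$\frac{W(y|3)\,W(y|-1)}{W(y|1)\,W(y|-3)}=e^{4y/N}.$$

This ratio differs from $1$ for $y\ne0$, so sign and magnitude are dependent given the output. The mapping is therefore coupled at every SNR, and all four theorems apply.

The two components are independent and identically distributed, so

$$V^{\rm ord}=2\operatorname{Var}(\imath_1+\imath_2)\le2\sum_{j=1}^4\operatorname{Var}(\imath_j)\le8V(\overline W).$$

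The parallel receiver has dispersion $16V(\overline W)$. Ordered decoding thus at least halves the dispersion, at every SNR.

### B. The quaternary symmetric channel

Let $L=2$. The output equals the input with probability $0.85$, and equals each other symbol with probability $0.05$. Each label bit is then in error with probability $0.1$, and the two errors have correlation coefficient $4/9$. The mapping is coupled, and $G_1,G_2$ have the same correlation coefficient.

The table gives the limits from Theorem 4, together with the normal approximation for classical BICM. The backoff from capacity is in units of $2\sqrt{V(\overline W)/n}$.

| Scheme | Code length | Error probability at $R=C^{\rm BICM}$ | Backoff at $\varepsilon=10^{-3}$ |
|---|---|---|---|
| PBICM, parallel receiver | $n$ | 0.677 | 3.29 |
| Classical BICM, i.i.d. coding | $2n$ | 0.500 | 2.63 |
| PBICM, MCF receiver | $n$ | 0.323 | 2.34 |

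## VI. Discussion

The decoders of PBICM share the channel noise. Even so, for positive channels satisfying (M), an error of the parallel receiver with a reliable code is almost always the error of a single decoder. When BICM loses capacity, choosing the decoding order after the output is seen turns this into a power-law gain for every linear code.

For coupled mappings, the loss in dispersion and in near-capacity exponent relative to classical BICM comes entirely from the parallel receiver. It can be removed while keeping the short code and the PBICM transmitter.

The results have the following limitations:

- Ordered decoding does not raise the capacity. Multilevel coding with unequal rates does [7], but it needs a different transmitter.
- The converses concern receivers whose decisions are final (Definition 1). They do not cover list decoding or soft iterations between the streams.
- The constant $\delta$ is small and has not been optimized. With Gray mapping the side information is weak, so the interval in Theorem 3 may be short and the convergence in Theorem 4 may be slow.
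- Condition (M) can fail for unquantized Rayleigh fading. We do not know whether Theorems 1 and 2 hold without it. The exact exponent of ordered decoding below $R_0$ is also open.

## Appendix A: Proof of Lemma 1

(a) If $\theta=0$, then $f$ is constant. Assume $\theta>0$. For every number $z>0$,

$$\operatorname{Ent}(Z)\le\mathbb E\Big[Z\log\frac Zz-Z+z\Big]\le\frac{\mathbb E(Z-z)^2}z .$$

The first step holds because the middle expression is minimized at $z=\mathbb EZ$. The second uses $\log x\le x-1$.

Take $Z=f(\Lambda)^2$ and $z=b^2$, where $b=f(1)+\theta$. By (5), $|f(\Lambda)-f(1)|\le\theta(\Omega-1)$. Hence $|f(\Lambda)-b|\le\theta\Omega$ and $f(\Lambda)+b\le2b\Omega$. So $(Z-z)^2/z\le4\theta^2\Omega^4$.

(b) Normalize so that $\mathbb EZ^2=1$. Jensen's inequality under the law with density $Z^2$ gives

$$\log\mathbb EZ^\nu\ge(\nu-2)\,\mathbb E[Z^2\log Z]=-\frac{2-\nu}2\operatorname{Ent}(Z^2).$$

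Multiplying by $-2/\nu$ gives the first inequality. The second follows from $\log x\ge1-1/x$. ∎

## Appendix B: Proof of Lemma 6

Fix $\rho>0$ and $y$. Consider

$$\sum_bP(b|y)\prod_j\big(2q_j(b_j)\big)^{-\rho} \tag{15}$$

as a function of $(q_1(0),\dots,q_L(0))\in(0,1)^L$. It is strictly convex, and it tends to infinity at the boundary because $P(b|y)>0$. It thus has a unique minimizer, which depends continuously on $\rho$ and $P(\cdot|y)$. In particular, the minimizer is measurable in $y$.

The minimum $w_\rho(y)$ lies in $[2^{-L\rho},1]$. Hence $E_0^*(\rho)=\sup_qE_0(\rho,q)=-\log\mathbb E\,w_\rho(Y)$ is attained. By dominated convergence it is continuous on $[0,1]$, with $E_0^*(0)=0$.

(a) Jensen's inequality and the nonnegativity of divergence give

$$E_0(\rho,q)\le\rho\,\mathbb EJ_q\le\rho\,C^{\rm BICM}.$$

For $\rho>0$, equality in both steps would require $q$ to consist of the true bit posteriors and $J_q$ to be constant. This contradicts $V^{\rm BICM}>0$. Since the supremum over $q$ is attained, $R_1<C^{\rm BICM}$. By Lyapunov's inequality, $E_0(\rho,q)/\rho$ is nonincreasing in $\rho$. So it is at most $R_1$ for $\rho\ge1/L$.

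(b) Suppose that $q$ consists of the bit posteriors of some law of $(B,Y)$. Under that law, Hölder's inequality gives

$$\mathbb E\,e^{-J_q/L}\le\prod_j\Big(\mathbb E\frac1{2q_j(B_j|Y)}\Big)^{1/L}=1. \tag{16}$$

Also $J_q\le L\log2$. For the true posteriors, $E_0(\cdot,q)$ is therefore differentiable at zero, with derivative $C^{\rm BICM}>R$. Thus $E^*(R)>0$. By (a), $E_0^*(\rho)-\rho R$ attains its maximum at some $\rho\in(0,1/L)$.

Let $q$ be the minimizer of (15) for this $\rho$, and define

$$\frac{d\tilde P}{dP}=\exp\{E_0(\rho,q)-\rho J_q\}.$$

Setting the derivative of (15) with respect to $q_j(0)$ to zero gives $q_j(b|y)=\tilde P(B_j=b\mid y)$. So (16) applies under $\tilde P$, and $E_0(\cdot,q)$ is finite and differentiable near $\rho$.

With this $q$ fixed, $\rho$ still maximizes $\rho'\mapsto E_0(\rho',q)-\rho'R$. The derivative vanishes there, which gives $\tilde{\mathbb E}J_q=R$. Finally, $D(\tilde P\|P)=E_0(\rho,q)-\rho R=E^*(R)$. ∎
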